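# LOWER BOUNDS FOR CONE TESTS OF POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Han and Mangasarian proved that a nonsingular symmetric $n\times n$ matrix $A$ is positive definite if it is positive definite on a closed convex cone and $A^{-1}$ is positive semidefinite on the polar cone. We ask which other pairs of cones can be used. A pair of closed convex cones $K,L$ can be used if and only if $K\cup -K$ contains a closed convex cone whose polar lies in $L\cup -L$. Nonconvex closed cones need not be related by polarity, but their Hausdorff dimensions must add up to at least $n$. Smaller cones suffice for matrices of condition number at most $\kappa$. If $A$ is tested on subspaces of dimension $k\ge1$ and $A^{-1}$ on subspaces of dimension $l\ge1$, with $d=n+1-k-l\ge2$, then for fixed $n$ the number of subspaces required has exact order $\kappa^{\lfloor d^2/4\rfloor/(2d)}$. If both are tested on lines, then for fixed $\kappa$ the number required is $(\kappa^{1/4}+\kappa^{-1/4})^{n/2+o(n)}$.

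---

Let $A$ be a nonsingular real symmetric $n\times n$ matrix, and let $X$ and $Y$ be closed cones in $\mathbb R^n$, not necessarily convex. We say that $A$ *passes the test* $(X,Y)$ if

$$x^TAx>0\quad\text{for all } 0\ne x\in X\qquad\text{and}\qquad y^TA^{-1}y\ge0\quad\text{for all } y\in Y .$$

The test is *conclusive* if only positive definite matrices pass it. It is *$\kappa$-conclusive* if this holds among the matrices with condition number $\|A\|\,\|A^{-1}\|\le\kappa$. Norms are Euclidean or spectral, and $K^0:=\{y\mid y^Tx\le0\ \ \forall x\in K\}$ is the polar of $K$.

From their conjugate decomposition, Han and Mangasarian [3, Theorem 2] deduced that $(K,K^0)$ is conclusive for every closed convex cone $K$. They allow nonsymmetric $A$, but their conditions involve only $A+A^T$. The subspace case is treated in [2,4]. Moreau's theorem, which their decomposition extends, has known converses [7,9], but these concern projections, and we know of no converse for the definiteness test. Tests of $A$ alone on finitely many subspaces are studied in [1,10] as approximations of the semidefinite cone, and Song and Parrilo [10] prove exponential lower bounds on the number of subspaces. For lines, that problem is essentially one of covering a sphere by caps [8]. Such bounds do not carry over to tests that use the inverse, where one subspace and its orthogonal complement already suffice.

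This paper classifies the conclusive convex tests and gives matching lower and upper bounds for the size of nonconvex ones. The classification comes first.

**Theorem 1** For closed convex cones $K$ and $L$ in $\mathbb R^n$ the following are equivalent.

(a) The test $(K,L)$ is conclusive.

(b) There are no $y_1,y_2\in K^0$ and $x_1,x_2\in L^0$ such that

$$y_1^Tx_1>0,\qquad y_2^Tx_2>0,\qquad y_1^Tx_2<0,\qquad y_2^Tx_1<0. \tag{1}$$

(c) Either $K^0\subseteq L$, or $-K^0\subseteq L$, or there is a subspace $V$ with $V\subseteq K\cup-K$ and $V^\perp\subseteq L\cup-L$.

**Proof** (c implies a) Quadratic forms are even, so this is [3, Theorem 2] applied to $K$ or to $V$.

(a implies b) Suppose that (1) holds, and put

$$B:=x_1x_2^T+x_2x_1^T+\varepsilon I .$$

For small $\varepsilon>0$ we have

$$y_1^TBy_1<0,\qquad y_2^TBy_2<0,\qquad y_1^TBy_2>0. \tag{2}$$

The matrix $x_1x_2^T+x_2x_1^T$ has at most one negative eigenvalue. Hence $B$ has $n-1$ positive eigenvalues and, by (2), one negative eigenvalue. Thus $A:=B^{-1}$ exists and is not positive definite. We show that it passes the test.

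For $y\in L$ we have $y^TBy\ge2(y^Tx_1)(y^Tx_2)\ge0$. Now let $0\ne x\in K$. Since $x^Ty_1\le0$ and $x^Ty_2\le0$, there are $s,t\ge0$, not both zero, such that $v:=sy_1-ty_2$ is orthogonal to $x$. By (2), $v^TBv<0$. By the law of inertia, $B$ is positive definite on $\{z\mid z^TBv=0\}$. This subspace contains $z=Ax\ne0$, so $x^TAx=z^TBz>0$.

(b implies c) If $y^Tx\le0$ throughout $K^0\times L^0$, then $K^0\subseteq L^{00}=L$. If $y^Tx\ge0$ throughout, then $-K^0\subseteq L$. Assume therefore that both signs occur.

Let $r\ge1$ be the rank of the bilinear form $y^Tx$ on $\operatorname{span}K^0\times\operatorname{span}L^0$. There are surjective linear maps

$$\varphi:\operatorname{span}K^0\to\mathbb R^r,\qquad \psi:\operatorname{span}L^0\to\mathbb R^r,\qquad\text{with}\quad y^Tx=\varphi(y)^T\psi(x).$$

The convex cones $P:=\varphi(K^0)$ and $Q:=\psi(L^0)$ have nonempty interiors, and the pattern (1) does not occur between them. Moreover $\psi^{-1}(P^0)\subseteq K$ and $\varphi^{-1}(Q^0)\subseteq L$.

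It suffices to find a subspace $W$ of $\mathbb R^r$ with

$$W\subseteq P^0\cup-P^0,\qquad W^\perp\subseteq Q^0\cup-Q^0 . \tag{3}$$

Indeed, $V:=(K\cap-K)+\psi^{-1}(W)$ then lies in $K\cup-K$. Since $(K\cap-K)^\perp=\operatorname{span}K^0$, we also have $V^\perp=\varphi^{-1}(W^\perp)\subseteq L\cup-L$.

We claim that any two orthogonal vectors $\eta\in\operatorname{int}P$ and $\xi\in\operatorname{int}Q$ span $\mathbb R^r$. Otherwise a short vector $e\ne0$ orthogonal to both would give vectors $\eta\pm e\in P$ and $\xi\pm e\in Q$ with the pattern (1). Such orthogonal vectors exist, because $\eta^T\xi$ takes both signs on the connected set $\operatorname{int}P\times\operatorname{int}Q$. Hence $r\le2$.

Let $r=1$. By the claim, $P$ and $Q$ are not both $\mathbb R$. If $P$ is a half-line, (3) holds with $W=\mathbb R$. If $Q$ is a half-line, it holds with $W=\{0\}$.

Let $r=2$. By the claim, $0$ is interior to neither $P$ nor $Q$. So $P^0$ and $Q^0$ are nonzero pointed cones. If some nonzero $\xi\in P^0$ is orthogonal to some nonzero $\eta\in Q^0$, then (3) holds with $W=\mathbb R\xi$.

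Suppose that there is no such pair. By connectedness, $\xi^T\eta$ has a constant strict sign on $(P^0\setminus\{0\})\times(Q^0\setminus\{0\})$. Replacing $Q$ by $-Q$ does not affect whether (1) occurs, so we may take this sign to be negative. Then $Q^0\setminus\{0\}\subseteq\operatorname{int}P$. Widening the sector $Q^0$ slightly, we obtain independent $\eta_1,\eta_2\in P$ such that every nonzero element of $Q^0$ is a combination of them with positive coefficients. Define $\xi_1,\xi_2$ by $\eta_i^T\xi_j=-\delta_{ij}$. Each $\xi_j$ has negative product with every nonzero element of $Q^0$, so it lies in $\operatorname{int}Q$. For small $\varepsilon>0$ the vectors

$$\eta_1,\ \eta_2\in P,\qquad \xi_2-\varepsilon\xi_1,\ \ \xi_1-\varepsilon\xi_2\in Q$$

have the pattern (1), a contradiction. $\Box$

If $K$ is pointed, then $K$ and $-K$ meet the unit sphere in disjoint closed sets, so a subspace of $K\cup-K$ has dimension at most one. This gives the following.

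**Corollary 2** Let $n\ge3$, and let $K$ and $L$ be pointed closed convex cones. Then $(K,L)$ is conclusive if and only if $L$ contains $K^0$ or $-K^0$.

Corollaries 3 and 4 of [3] give sufficient conditions for testing $A$ and $A^{-1}$ on the same cone. These conditions are also necessary. If $-K^0\not\subseteq K=K^{00}$, there are $y_1,y_2\in K^0$ with $y_1^Ty_2<0$, and (1) holds with $x_i=y_i$.

**Corollary 3** For a closed convex cone $K$, the test $(K,K)$ is conclusive if and only if $-K^0\subseteq K$. For $K=\{x\mid Bx\le0\}$, this holds if and only if $BB^T$ has no negative entry.

We now drop convexity. Two facts will be used repeatedly.

First, suppose that a matrix which is not positive definite passes a test. Replace all but one of its negative eigenvalues by their absolute values. This preserves the condition number and does not decrease the quadratic form of the matrix or of its inverse. After a positive scaling we obtain a matrix

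$$A=-v_0v_0^T+\sum_{\nu=1}^{n-1}\lambda_\nu v_\nu v_\nu^T,\qquad \lambda_\nu>0, \tag{4}$$

with $v_0,\dots,v_{n-1}$ orthonormal, which also passes. To prove a test conclusive or $\kappa$-conclusive, we therefore need only consider matrices of the form (4).

Second, for $a,b\ge1$ and $0\le j\le n-1$, the matrix

$$A=-v_0v_0^T+a\sum_{\nu=1}^{j}v_\nu v_\nu^T+b^{-1}\sum_{\nu=j+1}^{n-1}v_\nu v_\nu^T \tag{5}$$

has condition number at most $ab$. After reordering the basis, its inverse has the same form with $(j,a,b)$ replaced by $(n-1-j,b,a)$. Below, random bases and subspaces have the rotation invariant distribution, and the dimension of a cone is its Hausdorff dimension.

**Theorem 4** If $X$ and $Y$ are closed cones in $\mathbb R^n$ and $(X,Y)$ is conclusive, then

$$\lfloor\dim X\rfloor+\lfloor\dim Y\rfloor\ge n .$$

**Proof** We use a standard covering argument. For $0\le j\le n-1$, a cone of dimension less than $j+1$ meets almost every subspace of codimension $j$ only at $0$. For $j=0$ the cone is $\{0\}$. For $j\ge1$ its intersection with the unit sphere has dimension less than $j$. That intersection can thus be covered by balls centered on the sphere whose radii $\delta_\mu$ make $\sum\delta_\mu^j$ arbitrarily small. A random subspace of codimension $j$ passes within $\delta$ of a given unit vector with probability $O(\delta^j)$, and the assertion follows.

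Suppose that the inequality fails, and let $j:=\lfloor\dim X\rfloor$. Then $\dim X<j+1$ and $\dim Y<n-j$. For almost every orthonormal basis, no unit vector of $X$ is orthogonal to all of $v_1,\dots,v_j$, and no unit vector of $Y$ is orthogonal to all of $v_{j+1},\dots,v_{n-1}$. Fix such a basis. By compactness there is $c>0$ with

$$\sum_{\nu=1}^{j}(v_\nu^Tx)^2\ge c\|x\|^2\quad\text{on } X,\qquad \sum_{\nu=j+1}^{n-1}(v_\nu^Ty)^2\ge c\|y\|^2\quad\text{on } Y .$$

For $a=b>\max(1,1/c)$ the matrix (5) passes the test. $\Box$

The tests $(V,V^\perp)$ attain this bound. So do the following ones, which show that convexity cannot be omitted from Theorem 1.

**Example 5** Let $1\le k\le n-1$ and let $\Omega$ be any orthogonal matrix. If all $k\times k$ principal submatrices of $A$ are positive definite and all $(n-k)\times(n-k)$ principal submatrices of $\Omega^TA^{-1}\Omega$ are positive semidefinite, then $A$ is positive definite.

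Here $X$ is the union of the $k$-dimensional coordinate subspaces, and $Y$ is the union of the spans of $n-k$ columns of $\Omega$. Let $E_k$ denote the sum of the $k\times k$ principal minors. A matrix (4) that passed the test would satisfy

$$0\le E_{n-k}(\Omega^TA^{-1}\Omega)=E_k(A)/\det A<0,$$

so the test is conclusive. On the other hand, a convex cone in $X$ lies in a single coordinate subspace, so its polar contains a coordinate subspace of dimension $n-k$. If $\Omega$ has no zero entry, no such subspace lies in $Y$.

We next determine what can be achieved below the threshold of Theorem 4. Fix integers $k,l\ge1$ with

$$d:=n+1-k-l\ge2 .$$

For real $M,N\ge1$, call $(X,Y)$ an *$(M,N)$-test* if $X$ is a union of at most $M$ subspaces of dimension at most $k$, and $Y$ is a union of at most $N$ subspaces of dimension at most $l$. Put

$$\Phi(M,N):=\min_{i=1,\dots,d-1}M^{2/i}N^{2/(d-i)} .$$

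**Theorem 6** There is a constant $C\ge1$, depending only on $n$, such that for all $M,N\ge1$:

(a) no $(M,N)$-test is $\Phi(CM,CN)$-conclusive;

(b) some $(CM,CN)$-test is $\Phi(M,N)$-conclusive.

**Proof** (Lower bound) We may enlarge the subspaces so that their dimensions are exactly $k$ and $l$. Let $i$ attain the minimum in $\Phi(CM,CN)$. Take the matrix (5) with a random basis and with

$$j=k-1+i,\qquad a=(CM)^{2/i},\qquad b=(CN)^{2/(d-i)} .$$

Its condition number is at most $\Phi(CM,CN)$, and $n-1-j=l-1+(d-i)$.

Let $V$ be one of the subspaces making up $X$. In the coordinates of the random basis, $V$ is distributed as the range of an $n\times k$ standard Gaussian matrix. Let $g^T$ be the first row of this matrix and $H$ the block of the next $j\ge k$ rows. Almost surely $H$ has rank $k$. If $A$ is not positive definite on $V$, then $a\|Hz\|^2\le(g^Tz)^2$ for some $z\ne0$. The Cauchy–Schwarz inequality then gives

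$$g^T(H^TH)^{-1}g\ge a .$$

We now use the classical calculation behind Hotelling's $T^2$ distribution. By rotation invariance, $\|g\|^2/\big(g^T(H^TH)^{-1}g\big)$ is independent of $g$. It is distributed as the squared distance from one column of $H$ to the span of the others, which is chi-square with $j-k+1=i$ degrees of freedom. Since $\Pr(\chi_i^2\le t)\le t^{i/2}$,

$$\Pr(A\text{ is not positive definite on }V)\le a^{-i/2}\,\mathbb E\|g\|^i=\frac{\mathbb E\|g\|^i}{CM}<\frac1{2M}$$

when $C$ is large in terms of $n$. In the same way, $A^{-1}$ fails to be positive definite on a given subspace of $Y$ with probability less than $1/(2N)$. Hence $A$ passes the test with positive probability.

(Construction) Write $\Pi_E$ for the orthogonal projection onto $E$. For each $j=0,\dots,n-1$, compactness gives a finite family $\mathcal E_j$ of $(j+1)$-dimensional subspaces such that every $(j+1)$-dimensional subspace $F$ satisfies $\|\Pi_E-\Pi_F\|\le\frac14$ for some $E\in\mathcal E_j$. These families depend only on $n$.

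We build $X$ as follows. For each $j$ and each $E\in\mathcal E_j$, let $i:=j-k+1$.

- If $i\le0$, include $E$ in $X$ and put $\delta_j:=0$.
- If $i\ge1$, put $\delta_j:=\frac14M^{-1/i}$ and fix a $(k-1)$-dimensional subspace $U$ of $E$. The unit sphere of $E\cap U^\perp$ has dimension $i$, so it has a $\delta_j$-net of $O(M)$ points, with a constant depending only on $n$. Include $U+\mathbb Ru$ in $X$ for every $u$ in this net.

In both cases every unit vector of $E$ is within $\delta_j$ of $X$. Build $Y$ in the same way from $l$ and $N$. For $C$ large in terms of $n$, this is a $(CM,CN)$-test.

Suppose that a matrix (4) passes it. Put $a:=\|A\|\ge1$ and $b:=\|A^{-1}\|\ge1$. Number the eigenvalues so that $\lambda_\nu\ge1$ for $1\le\nu\le j$ and $\lambda_\nu\le1$ for $\nu>j$. Choose $E\in\mathcal E_j$ for $F:=\operatorname{span}(v_0,\dots,v_j)$. Since $\dim E=j+1$, some unit vector $z\in E$ is orthogonal to $v_1,\dots,v_j$. It satisfies $\|z-\Pi_Fz\|\le\frac14$, and so $|v_0^Tz|\ge\frac{15}{16}$.

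Take $x\in X$ with $\|x-z\|\le\delta_j$. If $a\delta_j^2\le\frac1{16}$, then

$$x^TAx\le a\delta_j^2+\Big(\frac14+\delta_j\Big)^2-\Big(\frac{15}{16}-\delta_j\Big)^2\le\frac1{16}+\frac14-\frac{121}{256}<0,$$

which is impossible. Therefore $i=j-k+1\ge1$ and $a>M^{2/i}$.

The same argument applies to $A^{-1}$ and $Y$, with $n-1-j$ in place of $j$. Since $(n-1-j)-l+1=d-i$, it gives $d-i\ge1$ and $b>N^{2/(d-i)}$. Hence $ab>\Phi(M,N)$. $\Box$

Since $\Phi(M,M)=M^{2d/\lfloor d^2/4\rfloor}$, we obtain the total number of subspaces required.

**Corollary 7** Let $k,l\ge1$, $d=n+1-k-l\ge2$ and $\kappa\ge1$. Consider $\kappa$-conclusive tests that use subspaces of dimension at most $k$ for $A$ and at most $l$ for $A^{-1}$. Up to factors depending only on $n$, the least total number of subspaces in such a test is

$$\kappa^{\lfloor d^2/4\rfloor/(2d)} .$$

Thus two subspaces suffice when $k+l=n$, whereas the order $\kappa^{1/4}$ is required when $k+l=n-1$.

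If the inverse is not used, the order is $\kappa^{(n-k)/2}$. To see this, take $j=n-1$ and $b=1$ in the lower bound, and $M=\kappa^{(n-k)/2}$ in the construction. For $k=l=1$ and odd $n$, the inverse therefore reduces the order from $\kappa^{(n-1)/2}$ to its fourth root. For lines we can also find the dependence on $n$.

**Theorem 8** Let $n\ge3$, $\kappa\ge1$ and $\beta:=\kappa^{1/4}+\kappa^{-1/4}$. Let $T(n,\kappa)$ be the least total number of lines in a $\kappa$-conclusive test whose two cones are finite unions of lines. There is an absolute constant $C_0$ such that

$$\beta^{\lfloor(n-1)/2\rfloor}\le T(n,\kappa)\le C_0\,n^{7/2}\,\beta^{(n-1)/2}\log\beta .$$

In particular $T(n,\kappa)^{1/n}\to\beta^{1/2}$ as $n\to\infty$, for each fixed $\kappa$.

**Proof** (Measure of the negative set) For a matrix (4), let $\pi(A)$ be the standard Gaussian measure of $\{x\mid x^TAx<0\}$. We claim that

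$$\frac1{6\sqrt n}\prod_{\nu=1}^{n-1}(1+\lambda_\nu)^{-1/2}\le\pi(A)\le\prod_{\nu=1}^{n-1}(1+\lambda_\nu)^{-1/2}. \tag{6}$$

We have $\pi(A)=\Pr(g_0^2>S)$, where $S:=\sum_{\nu\ge1}\lambda_\nu g_\nu^2$ and the $g_\nu$ are independent standard Gaussians. For $t\ge0$,

$$\tfrac16(1+t^2)^{-1/2}e^{-t^2/2}\le\Pr(|g_0|>t)\le e^{-t^2/2}.$$

The left inequality follows by integrating the density of $|g_0|$ from $t$ to $t+(1+t^2)^{-1/2}$. Since $\mathbb Ee^{-S/2}=\prod(1+\lambda_\nu)^{-1/2}$, the upper bound in (6) is immediate.

For the lower bound, reweight the Gaussian measure by $e^{-S/2}$ and normalize. Under the new measure $S$ has mean $\sum\lambda_\nu/(1+\lambda_\nu)\le n-1$. By Jensen's inequality, $(1+S)^{-1/2}$ has mean at least $n^{-1/2}$. This proves (6).

(Lower bound) Let $m:=\lfloor(n-1)/2\rfloor$. In (4) take a random basis, with $m$ of the $\lambda_\nu$ equal to $\kappa^{1/2}$, another $m$ equal to $\kappa^{-1/2}$, and the remaining one, if any, equal to $1$. The condition number is $\kappa$. By (6), both $\pi(A)$ and $\pi(A^{-1})$ are at most

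$$\big[(1+\kappa^{1/2})(1+\kappa^{-1/2})\big]^{-m/2}=\beta^{-m}.$$

Each line of a test therefore rejects $A$ with probability at most $\beta^{-m}$. If there are fewer than $\beta^m$ lines, some such $A$ passes.

(The extremal spectrum) We show that every matrix (4) of condition number at most $\kappa$ satisfies

$$\min\Big\{\prod(1+\lambda_\nu),\ \prod(1+\lambda_\nu^{-1})\Big\}\le\beta^{\,n-1}. \tag{7}$$

This is an equality if $\kappa=1$, so let $w:=\frac12\log\kappa>0$. Put $p:=\log\|A\|$ and $q:=2w-p$. Then $p,q\ge0$, and each $t_\nu:=\log\lambda_\nu$ lies in $[-q,p]$.

The function $h(t):=\log(e^{t/2}+e^{-t/2})$ is even and convex. It satisfies $|h'|\le\frac12$ and $\log(1+e^{\pm t})=h(t)\pm t/2$. Let $\gamma+\sigma t$ be its chord over $[-q,p]$, so that $|\sigma|\le\frac12$. With $\tau:=\sum t_\nu$, the logarithm of the left side of (7) is

$$\sum h(t_\nu)-\tfrac12|\tau|\le(n-1)\gamma+\sigma\tau-\tfrac12|\tau|\le(n-1)\gamma .$$

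Here $\gamma=\big(qh(p)+ph(q)\big)/(2w)$. Since $pq\le w^2$, and $h'(t)=\frac12\tanh(t/2)$ is nonnegative and concave for $t\ge0$,

$$\gamma-h(0)=\frac{pq}{2w}\int_0^1\big[h'(\theta p)+h'(\theta q)\big]\,d\theta\le w\int_0^1h'(\theta w)\,d\theta=h(w)-h(0).$$

As $h(w)=\log\beta$, inequality (7) follows.

(Upper bound) By (6) and (7), every matrix (4) of condition number at most $\kappa$ satisfies

$$\max\{\pi(A),\pi(A^{-1})\}\ge\varepsilon:=\frac{\beta^{-(n-1)/2}}{6\sqrt n}.$$

We apply the $\varepsilon$-net theorem of Haussler and Welzl [5], in the form given in [6, Theorem 10.2.4]. Given a probability measure, a family of measurable sets of Vapnik–Chervonenkis dimension at most $D$, where $D\ge2$, and $0<\varepsilon\le\frac12$, it provides $O(D\varepsilon^{-1}\log\varepsilon^{-1})$ points that meet every member of the family of measure at least $\varepsilon$.

The sets $\{x\mid x^TBx<0\}$, with $B$ symmetric, are the negativity sets of a vector space of functions of dimension $n(n+1)/2$. We may therefore take $D=n(n+1)/2$. Let $X=Y$ be the union of the lines through the points of the resulting net. Every matrix (4) of condition number at most $\kappa$ then fails the test $(X,Y)$. Since $\beta\ge2$, we have $\log\varepsilon^{-1}=O(n\log\beta)$, which gives the stated bound. $\Box$

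For tests on lines that do not use the inverse, (6) and the same net argument give the growth rate $(1+\kappa)^{1/2}$ in place of $\beta^{1/2}$. The inverse thus lowers the rate for every $\kappa>1$. Corollary 7 covers all $k,l\ge1$ with $k+l<n$ when $n$ is fixed, and Theorem 8 covers growing $n$ when $k=l=1$. We have not determined the exponential rate when $k$ and $l$ grow in proportion to $n$.
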